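# Optimal Feature Maps for Operator-Valued Kernels, the Minimax Number of Fourier Frequencies, and an Explicit Johnson–Lindenstrauss Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many features are needed to approximate a shift-invariant operator-valued kernel $k$ to accuracy $\epsilon$, uniformly on a ball of radius $R$ in $\mathbb R^n$. Let $A=k(0)$ be trace class, let $\sigma$ be the frequency scale of $k$, and put $h=n\log(R\sigma)$. Put $\tau=\|A\|\operatorname{tr}A$ when the error is measured in operator norm, and $\tau=(\operatorname{tr}A)^2$ when it is measured in Hilbert–Schmidt norm. We show that the worst-case number of Fourier frequencies is of order $(\tau+h\operatorname{tr}A^2)/\epsilon^2$, and that the worst-case dimension of an unrestricted feature map is of order $(\tau+h\|A\|^2)/\epsilon^2$. The constants are universal, and the range of validity includes every fixed small $\epsilon$ once the ball is large. Thus random Fourier features are optimal among all feature maps for scalar kernels, but not for operator-valued kernels. The lower bounds rest on a result of independent interest: the rank-one sign matrices form an explicit set on which the Johnson–Lindenstrauss lemma is tight, even for nonlinear embeddings.

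## 1. Introduction

Operator-valued kernels are a standard tool for learning functions with values in a Hilbert space (Micchelli and Pontil, 2005). To reduce their cost, Brault et al. (2016) and Minh (2016) extended to them the random Fourier features of Rahimi and Recht (2007). Minh (2016) pointed out that an operator-valued kernel does not determine the distribution from which frequencies are drawn, so that one kernel has many Fourier feature maps. He proposed the normalized trace of the spectral measure as a general choice and proved uniform convergence for it.

This leaves three questions. Which of these maps should be used? How many frequencies are necessary? Can a map that is not of Fourier type do better? We answer all three in the minimax sense. To our knowledge, the last two were unresolved even for scalar kernels.

**Our contributions.**

1. *Firstly*, we construct a new probability measure and a Fourier feature map with only two coordinates per frequency, whatever the dimension of the output space. We bound its uniform error under a first moment condition.
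2. *Secondly*, we prove that any map preserving the inner products of the normalized $m\times m$ rank-one sign matrices up to $\epsilon$ needs dimension $\Omega(\min\{m/\epsilon^2,m^2\})$.
3. *Thirdly*, we deduce that our Fourier map uses the minimax number of frequencies. The lower bound allows arbitrary frequencies and arbitrary positive operator weights. Sampling from the trace measure can be worse by an unbounded factor.
4. *Fourthly*, we determine the minimax dimension of unrestricted feature maps. For $A=I_d$ and the operator norm, it is smaller than that of Fourier maps by a factor of order $\min\{d,h\}$.

**Related work.** For scalar kernels, Sriperumbudur and Szabó (2015) showed that $O(h/\epsilon^2)$ random frequencies suffice. Their optimality statement concerns the error of independent sampling, and does not exclude better frequencies or better features. The uniform bounds of Brault et al. (2016) and Minh (2016) come without lower bounds. Later work on vector-valued random features, such as Lanthaler and Nelsen (2023) and Nguyen and Mücke (2026), studies the risk of regression, which is a different criterion.

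The rank bound of Alon (2003) applies to arbitrary feature maps for decaying kernels, but loses a factor $\log(1/\epsilon)$. For general point sets, this loss was removed by Larsen and Nelson (2017) and Alon and Klartag (2017), and Jain (2026) proved the matching upper bound for all parameters. Both lower bounds are counting arguments. They do not exhibit a hard set, and it is unclear whether their hard sets can be realized by a given kernel, as Chen and Phillips (2017) remark. We are not aware of an earlier explicit family that attains the Johnson–Lindenstrauss bound against nonlinear maps. Our family has enough algebraic structure to be realized by a shift-invariant kernel. Techniques borrowed from other work are credited where they are used.

**Organization.** Section 2 fixes the setting. Section 3 constructs the feature maps and states their error bounds. Section 4 contains the lower bounds and the minimax theorem, with examples. The proofs are collected in Appendix A.

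## 2. Background

Let $\mathcal H$ be a real separable Hilbert space, and let $\mathrm{Sym}^+(\mathcal H)$ be the set of bounded, self-adjoint, positive operators on it. We write $uv^*$ for the operator $z\mapsto\langle v,z\rangle u$. The letters $c,C$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

**The class of kernels.** As in Minh (2016), we consider kernels $K(x,y)=k(x-y)$ on $\mathbb R^n$ with
$$k(x)=\int_{\mathbb R^n}\cos\langle\omega,x\rangle\,d\mu(\omega),$$
where $\mu$ is a $\mathrm{Sym}^+(\mathcal H)$-valued measure. Fix a nonzero trace class operator $A\in\mathrm{Sym}^+(\mathcal H)$ and a number $\sigma>0$. Let $\mathcal K(A,\sigma)$ be the set of such functions $k$ with
$$k(0)=A,\qquad \int\|\omega\|\,d\mu(\omega)\preceq\sigma A. \tag{1}$$
The domain is the closed ball $\Omega\subset\mathbb R^n$ of radius $R$ centered at the origin. We set
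$$\Lambda=R\sigma,\qquad h=n\log\Lambda,$$
and always assume that $\Lambda\ge3$.

**Parameters of $A$.** Errors are measured in a norm $\|\cdot\|_\bullet$, which is either the operator norm $\|\cdot\|$ or the Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$. We put
$$\tau=\|A\|\operatorname{tr}A\quad\text{(operator norm)},\qquad \tau=(\operatorname{tr}A)^2\quad\text{(Hilbert–Schmidt norm)}.$$
We write $\operatorname{tr}A^2$ for $\operatorname{tr}(A^2)$, so that $\|A\|^2\le\operatorname{tr}A^2\le\tau$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $A$, with orthonormal eigenvectors $e_i$. Let $d_*$ be the least integer with $\lambda_1+\dots+\lambda_{d_*}\ge\frac12\operatorname{tr}A$, and put $\lambda_*=\lambda_{d_*}$. Then
$$d_*\le\frac{\operatorname{tr}A}{\lambda_*},\qquad \operatorname{tr}A^2\ge\frac{\lambda_*}{2}\operatorname{tr}A,\qquad \sum_{i\le d_*}\lambda_i^2\ge\frac12\operatorname{tr}A^2. \tag{2}$$
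The last inequality holds because $\sum_{i>d_*}\lambda_i^2\le\lambda_*\sum_{i\le d_*}\lambda_i\le\sum_{i\le d_*}\lambda_i^2$.

**Two measures of complexity.** An approximate kernel $\hat K$ has *accuracy* $\epsilon$ if
$$\sup_{x,y\in\Omega}\|\hat K(x,y)-k(x-y)\|_\bullet\le\epsilon .$$

- $r(k,\epsilon)$ is the least $r$ for which accuracy $\epsilon$ is attained by $\hat K(x,y)=\Phi(x)^*\Phi(y)$, where $\Phi:\Omega\to\mathcal L(\mathcal H,\mathbb R^r)$ is an arbitrary map.
- $D(k,\epsilon)$ is the least $D$ for which accuracy $\epsilon$ is attained by
$$\hat K(x,y)=\sum_{l=1}^D\cos\langle\omega_l,x-y\rangle\,W_l,\qquad \omega_l\in\mathbb R^n,\quad W_l\in\mathrm{Sym}^+(\mathcal H). \tag{3}$$

Form (3) covers every Fourier feature map of Minh (2016). It also covers quasi-Monte Carlo frequencies, learned frequencies, and quadrature rules with positive weights. We write $r(\epsilon)$ and $D(\epsilon)$ for the suprema of these two quantities over $k\in\mathcal K(A,\sigma)$.

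## 3. Optimal Random Feature Maps

### 3.1 Probability Measure and Feature Map Construction

**Rank-one Fourier features.** Let $M(\omega)$ be the density of $\mu$ with respect to the finite scalar measure $\mu_{\rm tr}=\operatorname{tr}\mu$. It is positive and has trace one almost everywhere. Fix an orthonormal basis $\{u_i\}$ of $\mathcal H$, and put $v=v(\omega,i)=M(\omega)^{1/2}u_i$. Define
$$q(\omega,i)=\frac1Z\Big(1+\frac{\|\omega\|}{\sigma}\Big)\Big(\frac{\|v\|^2}{\operatorname{tr}A}+\frac{\langle v,Av\rangle}{\operatorname{tr}A^2}\Big).$$
Here $Z$ makes $q$ a probability density with respect to the product of $\mu_{\rm tr}$ and counting measure. By (1), $2\le Z\le4$. The distribution of the frequency is
$$d\rho(\omega)=\frac1Z\Big(1+\frac{\|\omega\|}{\sigma}\Big)\Big(\frac{\operatorname{tr}[d\mu(\omega)]}{\operatorname{tr}A}+\frac{\operatorname{tr}[A\,d\mu(\omega)]}{\operatorname{tr}A^2}\Big).$$
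Compared with the trace measure, $\rho$ gives more weight to frequencies that act on the leading eigenvectors of $A$.

Draw $(\omega_j,i_j)$, $1\le j\le D$, independently from $q$, and set $w_j=v(\omega_j,i_j)/\sqrt{q(\omega_j,i_j)}$. The feature map is
$$\hat\Phi_D(x)u=\frac1{\sqrt D}\Big(\cos\langle\omega_j,x\rangle\,\langle w_j,u\rangle,\ \sin\langle\omega_j,x\rangle\,\langle w_j,u\rangle\Big)_{j=1}^D\in\mathbb R^{2D}.$$
Its kernel is $\hat k_D(x-y)$, where $\hat k_D(x)=\frac1D\sum_j\cos\langle\omega_j,x\rangle\, w_jw_j^*$. This is an unbiased estimate of $k(x)$, and
$$\Big(1+\frac{\|\omega_j\|}\sigma\Big)\|w_j\|^2\le4\operatorname{tr}A,\qquad \Big(1+\frac{\|\omega_j\|}\sigma\Big)\langle w_j,Aw_j\rangle\le4\operatorname{tr}A^2. \tag{4}$$

**Gaussian features.** Let $f_1,\dots,f_r$ be independent centered Gaussian $\mathcal H$-valued fields with $\mathbb E f_j(x)f_j(y)^*=k(x-y)$. By (1) and Kolmogorov's criterion, we may take them to be continuous. Set
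$$\Phi^G_r(x)u=r^{-1/2}\big(\langle f_j(x),u\rangle\big)_{j=1}^r .$$
This is a Gaussian random projection of an exact feature map. Its kernel is in general not shift-invariant.

### 3.2 First Main Result: Uniform Convergence Analysis

**Theorem 1 (Rank-One Fourier Features).** *Let $k\in\mathcal K(A,\sigma)$ and $p\ge h+\log D$. With probability at least $1-e^{-p}$,*
$$\sup_{x,y\in\Omega}\|\hat k_D(x-y)-k(x-y)\|_\bullet\le C\left(\sqrt{\frac{\tau+p\operatorname{tr}A^2}{D}}+\frac{p\operatorname{tr}A}{D}\right).$$

**Theorem 2 (Gaussian Features).** *Let $k\in\mathcal K(A,\sigma)$ and $p\ge h$. With probability at least $1-e^{-p}$,*
$$\sup_{x,y\in\Omega}\|\Phi_r^G(x)^*\Phi_r^G(y)-k(x-y)\|_\bullet\le C\left(\sqrt{\frac{\tau+p\|A\|^2}{r}}+\frac{\operatorname{tr}A+p\|A\|}{r}\right).$$

In the leading terms, $\tau$ is not multiplied by $h$ or by a logarithm of the output dimension. Theorem 2 follows from standard Gaussian methods; compare Klartag and Mendelson (2005) and Koltchinskii and Lounici (2017). We include it because it turns out to be optimal.

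## 4. Lower Bounds and Minimax Optimality

### 4.1 Second Main Result: An Explicit Hard Configuration

For $s,t,s',t'\in\{\pm1\}^m$, put
$$K_0\big((s,t),(s',t')\big)=\frac{\langle s,s'\rangle\langle t,t'\rangle}{m^2}.$$
This is the Gram matrix of the unit vectors $st^T/m\in\mathbb R^{m\times m}$.

**Theorem 3 (Rank-One Sign Matrices).** *There are universal constants $c,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, and let $\varphi:\{\pm1\}^m\times\{\pm1\}^m\to\mathbb R^r$ be any map such that $|\langle\varphi(x),\varphi(y)\rangle-K_0(x,y)|\le\epsilon$ for all $x,y$. Then*
$$r\ge c\min\{m/\epsilon^2,\ m^2\}.$$

A map that fixes the origin and preserves squared distances up to a factor $1\pm\epsilon$ preserves inner products of unit vectors up to $3\epsilon$. Together with the lemma of Johnson and Lindenstrauss (1984), this gives the following.

**Corollary 4.** *Let $X=\{0\}\cup\{st^T/m: s,t\in\{\pm1\}^m\}\subset\mathbb R^{m^2}$ and $0<\epsilon\le\epsilon_0/3$. The least dimension into which $X$ can be mapped, linearly or not, with all squared distances preserved up to a factor $1\pm\epsilon$, is of order $\min\{\epsilon^{-2}\log|X|,\ m^2\}$.*

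The proof of Theorem 3 first shows that $\varphi$ is close in mean square to a bilinear map. A low-rank bilinear map must distort some inner products, but this might happen only on the few points where it differs from $\varphi$. We therefore construct a random pair $(x,y)$ that detects the distortion while each of $x$ and $y$ remains uniformly distributed.

### 4.2 Third Main Result: The Minimax Number of Features

**Theorem 5 (Minimax Complexity).** *There are universal constants $c_0,C_0>0$ such that the following holds for both choices of norm. If*
$$\frac{\|A\|}{\sqrt h}\le\epsilon\le c_0\lambda_*\qquad\text{and}\qquad\frac{\tau}{\epsilon^2}\le\Big(\frac{\Lambda}{C_0n}\Big)^{n/2}, \tag{5}$$
*then*
$$D(\epsilon)\asymp\frac{\tau+h\operatorname{tr}A^2}{\epsilon^2},\qquad\qquad r(\epsilon)\asymp\frac{\tau+h\|A\|^2}{\epsilon^2}.$$
*The upper bounds are attained by $\hat\Phi_D$ and $\Phi^G_r$, respectively. The lower bounds already hold for kernels whose spectral measure is supported in $\{\|\omega\|\le\sigma\}$.*

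Fix $A$ and $\epsilon\le c_0\lambda_*$. Then (5) holds in every dimension $n\ge1$ once $R$ is large. It also holds for all large $n$ as soon as $\Lambda\ge2C_0n$.

**Proposition 6 (The Trace Measure).** *Under (5), there is a kernel $k\in\mathcal K(A,\sigma)$ with the following property. Draw $D$ frequencies independently from $\operatorname{tr}\mu/\operatorname{tr}A$. If, with probability at least $1/2$, some choice of weights in (3) has accuracy $\epsilon$, then $D\ge c\,h\|A\|\operatorname{tr}A/\epsilon^2$.*

**Example 1 (Scalar kernels).** For $\mathcal H=\mathbb R$ and $A=1$, Theorem 5 gives $D(\epsilon)\asymp r(\epsilon)\asymp h/\epsilon^2$. The hard kernel is band-limited, so it also satisfies the hypothesis of Sriperumbudur and Szabó (2015). Hence, in the range (5), no feature map of any kind improves the worst-case dimension of ordinary random Fourier features by more than a constant factor.

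**Example 2 (An ANOVA kernel).** Let $n=2m$, and consider $k(x)=\binom n2^{-1}\sum_{i<j}e^{-x_i^2-x_j^2}$ on the domain $\{\pm1\}^n$. There $e^{-(x_i-y_i)^2}=\alpha+\beta x_iy_i$, with $\alpha=(1+e^{-4})/2$ and $\beta=(1-e^{-4})/2$. Write $x=(s,t)$ and take the part of a feature map that is odd in both $s$ and $t$. It approximates $\beta^2m^2\binom n2^{-1}K_0$ with the same accuracy. By Theorem 3, dimension $\Omega(n/\epsilon^2)$ is necessary for $n^{-1/2}\le\epsilon\le c$. Random Fourier features attain this order, by Hoeffding's inequality and a union bound.

**Example 3 ($A=I_d$).** Here $\lambda_*=1$, and Theorem 5 gives the following orders.

| Norm | Fourier frequencies $D(\epsilon)$ | Unrestricted dimension $r(\epsilon)$ |
|---|---|---|
| Operator | $dh/\epsilon^2$ | $(d+h)/\epsilon^2$ |
| Hilbert–Schmidt | $(d^2+dh)/\epsilon^2$ | $(d^2+h)/\epsilon^2$ |

**Comparison with the analysis in Minh (2016).** For the trace measure, the uniform convergence theorem of that paper gives the sufficient number $O\big((\operatorname{tr}A)^2\epsilon^{-2}\,n\log(\Lambda\operatorname{tr}A/\epsilon)\big)$ of frequencies. Each frequency may contribute $2\dim\mathcal H$ coordinates. Theorem 5 replaces the coefficient $(\operatorname{tr}A)^2$ of $h$ by $\operatorname{tr}A^2$, with two coordinates per frequency.

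The change of measure is necessary for this. Let $A$ have one eigenvalue equal to $1$ and $N^2$ eigenvalues equal to $1/N$. Under (5), $D(\epsilon)\asymp h/\epsilon^2$ in both norms, while by Proposition 6 the trace measure needs $\Omega(Nh/\epsilon^2)$ frequencies.

## 5. Conclusion and Future Work

We have determined, up to universal constants, the minimax number of Fourier frequencies and the minimax feature dimension for operator-valued shift-invariant kernels in the range (5). The two have the same order for scalar kernels, and can differ by an unbounded factor in general.

The lower bounds of Theorem 5 are worst-case statements. They do not settle the complexity of an individual kernel such as the Gaussian, and they do not cover approximations that fail to be positive definite. We also leave open the range $\epsilon<\|A\|/\sqrt h$. Sign tensors of higher order are natural candidates for extending Theorem 3 to that range.

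## Appendix A. Proofs of Main Mathematical Results

### A.1 The upper bounds

Let $\gamma_j$ be independent standard Gaussian variables, and write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$ for $p\ge1$. We use the following standard facts (Ledoux and Talagrand, 1991; Tropp, 2015).

- **(F1) Symmetrization.** For independent $X_j$ with values in a normed space, $\|\sum_j(X_j-\mathbb EX_j)\|_{L^p}\le C\|\sum_j\gamma_jX_j\|_{L^p}$.
- **(F2) Concentration.** An $L$-Lipschitz function $F\ge0$ of a standard Gaussian vector satisfies $\|F\|_{L^p}\le\mathbb EF+CL\sqrt p$.
- **(F3) Noncommutative Khintchine inequality.** For $N\times N$ matrices $T_j$,
$$\mathbb E\Big\|\sum_j\gamma_jT_j\Big\|\le C\sqrt{\log2N}\,\max\Big\{\Big\|\sum_jT_jT_j^*\Big\|,\Big\|\sum_jT_j^*T_j\Big\|\Big\}^{1/2}.$$
- **(F4) Chevet's inequality.** For a standard Gaussian matrix $G$, $\mathbb E\|PGQ\|\le C(\|P\|_{\rm HS}\|Q\|+\|P\|\|Q\|_{\rm HS})$.
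- **(F5) Decoupling.** If $X$ is centered Gaussian, $X'$ is an independent copy, and $\mathcal B$ is bilinear, then $\|\mathcal B(X,X)-\mathbb E\mathcal B(X,X)\|_{L^p}\le2\|\mathcal B(X,X')\|_{L^p}$.

**Lemma 7.** *Let $Y$ be a continuous random function, with values in a normed space, on a subset $T$ of a ball of radius $2R$ in $\mathbb R^{2n}$. Let $p_0\ge h$, and let $\Psi$ satisfy $\Psi(ap)\le a\Psi(p)$ for $a\ge1$. Suppose that for all $p\ge p_0$ and $z,z'\in T$,*
$$\|Y(z)\|_{L^p}\le\Psi(p),\qquad\|Y(z)-Y(z')\|_{L^p}\le(\sigma\|z-z'\|)^{1/2}\,\Psi(p).$$
*Then for each $p\ge p_0$, we have $\sup_T\|Y\|\le C\Psi(p)$ with probability at least $1-e^{-p}$.*

**Proof of Lemma 7.** Let $T_j$ be a maximal $4^{-j}/\sigma$-separated subset of $T$. Then $|T_j|\le(1+4^{j+1}\Lambda)^{2n}\le e^{C(j+1)h}$. Put $M_0=\max_{T_0}\|Y\|$. For $j\ge1$, let $M_j$ be the maximum of $\|Y(z)-Y(z')\|$ over $z\in T_j$ and $z'\in T_{j-1}$ with $\sigma\|z-z'\|\le5\cdot4^{-j}$.

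By continuity, $\sup_T\|Y\|\le\sum_jM_j$. Bounding each maximum by means of moments of order $(j+1)p$ gives $\|M_j\|_{L^p}\le C2^{-j}(j+1)\Psi(p)$. Now sum over $j$ and apply Markov's inequality. ∎

The next lemma is in the spirit of Tropp (2018) and Bandeira, Boedihardjo and van Handel (2023). The latter obtain a bound of similar shape with exponent $3/2$ on the logarithm.

**Lemma 8.** *Let $T_j$ be finitely many $N\times N'$ matrices such that*
$$\Big\|\sum_jT_jT_j^*\Big\|\le a^2,\qquad\Big\|\sum_jT_j^*T_j\Big\|\le b^2,\qquad\sum_j\langle T_j,Z\rangle_{\rm HS}^2\le b^2\|Z\|_{\rm HS}^2\quad\text{for all }Z.$$
*Then $X=\sum_j\gamma_jT_j$ satisfies $(\mathbb E\|X\|^2)^{1/2}\le C(a+b\sqrt{\log2N})$.*

**Proof of Lemma 8.** Fix $N$, and put $L=\sqrt{\log2N}$ and $s=a+bL$. Let $c_N$ be the best constant in the inequality, over all $N'$ and all families. It is finite, since $\mathbb E\|X\|^2_{\rm HS}\le Na^2$. Note that the third hypothesis says that the Gram matrix $(\langle T_i,T_j\rangle_{\rm HS})$ has norm at most $b^2$.

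Form the block rows $S_j=[T_1T_j^*,T_2T_j^*,\dots]$, and put $S=\sum_j\gamma_jS_j=[T_1X^*,T_2X^*,\dots]$. Apply (F5), and then (F3) conditionally on $X$. This gives
$$\mathbb E\|X\|^2\le a^2+2\,\mathbb E\|X'X^*\|\le a^2+CL\big(b\,\mathbb E\|X\|+\mathbb E\|S\|\big). \tag{6}$$

The matrices $S_j$ have $N$ rows. We check that they satisfy the hypotheses with $(ab,b^2)$ in place of $(a,b)$. First,
$$\sum_jS_jS_j^*=\sum_iT_i\Big(\sum_jT_j^*T_j\Big)T_i^*\preceq a^2b^2I.$$
Second, let $y=(y_i)$, and let $u_l$ be the standard basis of $\mathbb R^N$. Then
$$\sum_j\|S_jy\|^2=\sum_{l,j}\Big\langle T_j,\sum_iy_iu_l^*T_i\Big\rangle_{\rm HS}^2\le b^2\sum_{i,i'}\langle y_i,y_{i'}\rangle\langle T_i,T_{i'}\rangle_{\rm HS}\le b^4\|y\|^2 .$$
Third, let $\sum_j\alpha_j^2=1$ and $T=\sum_j\alpha_jT_j$. Then
$$\Big\|\sum_j\alpha_jS_j\Big\|_{\rm HS}^2=\sum_i\|T_iT^*\|^2_{\rm HS}\le b^2\|T\|_{\rm HS}^2\le b^4.$$

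Hence $\mathbb E\|S\|\le c_Nbs$, and (6) gives $\mathbb E\|X\|^2\le(1+Cc_N)s^2$. Therefore $c_N^2\le1+Cc_N$, so $c_N$ is bounded by a universal constant. ∎

**Proof of Theorem 1.** Fix $p\ge h+\log D$, and put
$$\alpha=\frac{p\operatorname{tr}A}{D},\qquad\beta^2=\operatorname{tr}A^2+\alpha\operatorname{tr}A.$$
Let $B$ be obtained from $A+\alpha I$ by rounding each point of its spectrum up to the nearest number of the form $2^i\alpha$. Then $A+\alpha I\preceq B\preceq2(A+\alpha I)$. Write its spectral decomposition as $B=\sum_{a\ge0}b_aP_a$, with $b_{a+1}\le b_a/2$. There are at most $2+\log_2(1+D)\le3D$ terms.

*Step 1: the empirical covariance.* Let $\xi_j=B^{-1/2}w_j$ and $\Gamma=\|\frac1D\sum_j\xi_j\xi_j^*\|$. We have $\mathbb E\xi_j\xi_j^*\preceq I$, and (4) gives $\|\xi_j\|^2\le4D/p$. We follow Rudelson (1999). Apply (F1), and then (F2) and (F3) on the span of the $\xi_j$. This yields
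$$\|\Gamma\|_{L^p}\le1+\frac CD\sqrt p\,\Big(\frac{4D}p\cdot D\,\|\Gamma\|_{L^p}\Big)^{1/2}.$$
Thus $\|\Gamma\|_{L^p}\le C$. By definition of $\Gamma$, we also have $\sum_j\langle w_j,u\rangle^2\le D\Gamma\langle u,Bu\rangle$ for all $u\in\mathcal H$.

*Step 2: a triangular splitting.* Let $\psi$ be a bounded measurable function with $\psi(\omega)^2\le1+\|\omega\|/\sigma$, and put $\psi_j=\psi(\omega_j)$. By (4),
$$\psi_j^2\|w_j\|^2\le4\operatorname{tr}A,\qquad\psi_j^2\langle w_j,Bw_j\rangle\le8\beta^2.$$
Set $Q_a=\frac12P_a+\sum_{a'>a}P_{a'}$ and $T_j=\psi_j\sum_aP_aw_jw_j^*Q_a$. Then $T_j+T_j^*=\psi_jw_jw_j^*$. We estimate the three parameters of Lemma 8.

Let $\|u\|=1$. Since $\|T_j^*u\|\le2\sqrt{\operatorname{tr}A}\sum_a|\langle w_j,P_au\rangle|$, the inequalities of Minkowski and Cauchy–Schwarz give
$$\sum_j\|T_j^*u\|^2\le4D\Gamma\operatorname{tr}A\,\Big(\sum_a\sqrt{b_a}\,\|P_au\|\Big)^2\le16D\Gamma\big(\|A\|\operatorname{tr}A+\beta^2\big).$$
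Since $\psi_j^2\|P_aw_j\|^2\le8\beta^2/b_a$,
$$\sum_j\|T_ju\|^2\le8\beta^2D\Gamma\sum_a\frac{\langle Q_au,BQ_au\rangle}{b_a}\le8\beta^2D\Gamma\sum_{a'}\|P_{a'}u\|^2\sum_{a\le a'}\frac{b_{a'}}{b_a}\le16\beta^2D\Gamma .$$
Finally, for a Hilbert–Schmidt operator $Z$, put $Z'=\sum_aB^{-1/2}P_aZQ_aB^{1/2}$. Each block of $Z'$ is the corresponding block of $Z$ times a number in $[0,1]$. Also $\langle T_j,Z\rangle_{\rm HS}=\psi_j\langle B^{1/2}w_j,Z'\xi_j\rangle$. Hence
$$\sum_j\langle T_j,Z\rangle_{\rm HS}^2\le8\beta^2\sum_j\|Z'\xi_j\|^2\le8\beta^2D\Gamma\|Z\|_{\rm HS}^2. \tag{7}$$

*Step 3: moments.* Condition on the sample, and put $X=\sum_j\gamma_jT_j$. The $T_j$ act on the span of the vectors $P_aw_j$, which has dimension at most $3D^2$. For the operator norm we use Lemma 8. For the Hilbert–Schmidt norm we use $\sum_j\|T_j\|_{\rm HS}^2\le16D(\operatorname{tr}A)^2$. In both cases,
$$\mathbb E_\gamma\|X\|_\bullet\le C\sqrt{D(1+\Gamma)}\,(\sqrt\tau+\beta\sqrt p).$$
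By (7), $\|X\|_\bullet$ is a $\sqrt{8\beta^2D\Gamma}$-Lipschitz function of $\gamma$. By (F2), the same bound therefore holds for its conditional $L^p$ norm. Step 1 and (F1) now give, in the norm $\|\cdot\|_\bullet$,
$$\Big\|\frac1D\sum_j\psi_jw_jw_j^*-\int\psi\,d\mu\Big\|_{L^p}\le C\left(\sqrt{\frac{\tau+p\operatorname{tr}A^2}D}+\frac{p\operatorname{tr}A}D\right).$$

We may take $\psi=\cos\langle\cdot,x\rangle$. Since $(\cos a-\cos b)^2\le2|a-b|$, we may also take
$$\psi=\frac{\cos\langle\cdot,x\rangle-\cos\langle\cdot,x'\rangle}{\sqrt{2\sigma\|x-x'\|}}.$$
Thus Lemma 7 applies to $\hat k_D-k$ on the ball of radius $2R$, and the theorem follows. ∎

**Proof of Theorem 2.** Let $(a_j,b_j)$, $j\le r$, be independent copies of a centered Gaussian pair in $\mathcal H$ whose two covariance operators are at most $A$. By (F5),
$$\Big\|\sum_j(a_jb_j^*-\mathbb Ea_jb_j^*)\Big\|_{L^p}\le2\|UV^*\|_{L^p}.$$
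Here $U,V:\mathbb R^r\to\mathcal H$ are independent, and have independent columns distributed as $a_1$ and $b_1$, respectively.

Put $\eta=\operatorname{tr}A+p\|A\|$ and condition on $V$. We bound the mean of $\|UV^*\|$ by (F4), and that of $\|UV^*\|_{\rm HS}$ by its second moment. By (F2), the conditional $L^p$ norm of $\|UV^*\|_\bullet$ is then at most
$$C\big(\sqrt{\tau/\operatorname{tr}A}\;\|V\|_{\rm HS}+\sqrt\eta\,\|V\|\big).$$
By the same facts, the $L^p$ norms of $\|V\|_{\rm HS}$ and $\|V\|$ are at most $C(\sqrt{r\operatorname{tr}A}+\sqrt\eta)$ and $C(\sqrt{r\|A\|}+\sqrt\eta)$, respectively. Since $\tau/\operatorname{tr}A\le\eta$ and $\eta\|A\|\le\tau+p\|A\|^2$, we obtain
$$\|UV^*\|_{L^p}\le C\Big(\sqrt{r(\tau+p\|A\|^2)}+\eta\Big).$$

Apply this to the pairs $(f_j(x),f_j(y))$ and, after rescaling, to their increments in either variable. The covariance of $f_j(x)-f_j(x')$ is $2(A-k(x-x'))\preceq2\sigma\|x-x'\|A$. So Lemma 7 applies on $\Omega\times\Omega$ and completes the proof. ∎

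### A.2 The rank-one sign matrices

Let $Y\in(\mathbb R^m)^{\otimes4}$ and $J\subset\{1,2,3,4\}$. We write $\|Y\|_J$ for the operator norm of $Y$, viewed as a matrix whose rows are indexed by the positions in $J$ and whose columns are indexed by the other positions. Thus $\|Y\|_J=\|Y\|_{J^c}$. An operator on $\mathbb R^m\otimes\mathbb R^m$ is identified with a tensor whose row positions are $1,2$. For $i\in\{1,2\}$ and $j\in\{3,4\}$, set
$$[Y]_{ij}=\max\{\|Y\|_J:\ i\in J,\ j\notin J\}.$$

An *$(i,j)$-coupling* is a random quadruple $(z_1,\dots,z_4)$ of vectors in $\{\pm1\}^m$ with the following property. The three vectors other than $z_i$ are independent and uniform, and so are the three vectors other than $z_j$.

The first lemma is the rounding device of Krivine (1979).

**Lemma 9.** *For each $m\times m$ matrix $U$ with $\|U\|\le1$, there is a random pair $(u,u')$, with each vector uniform on $\{\pm1\}^m$, such that $\mathbb E\,uu'^T=U/2$.*

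**Proof of Lemma 9.** Let $M$ have entries $\sin(\pi U_{ab}/4)$. The operator norm is submultiplicative for the entrywise product, so $\|M\|\le\sinh(\pi/4)<1$. Hence there are jointly Gaussian standard vectors with cross-covariance $M$. Their coordinatewise signs $u,u'$ satisfy $\mathbb Eu_au'_b=\frac2\pi\arcsin M_{ab}=U_{ab}/2$. ∎

The next lemma combines this with a dual form of the second-order Khintchine inequality for the trace norm; compare Haagerup and Pisier (1993). We prove it by the truncation method of Haagerup and Musat (2007).

**Lemma 10.** *If $[Y]_{ij}\le1$, there is an $(i,j)$-coupling with $\mathbb E\,z_1\otimes z_2\otimes z_3\otimes z_4=Y/192$.*

**Proof of Lemma 10.** View $Y$ as a family of $m\times m$ matrices $Y_{bb'}$, with row index in position $i$ and column index in position $j$. Let $z,z'$ be independent uniform sign vectors, which will occupy the other two positions. Put $Y(z,z')=\sum_{b,b'}z_bz'_{b'}Y_{bb'}$.

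Let $\mathcal P_l$ be the space of $\mathbb R^m$-valued multilinear polynomials of degree at most $l$ in each of $z$ and $z'$, with the $L^2$ norm. We claim that multiplication by $Y(z,z')$, or by its transpose, maps $\mathcal P_l$ to $\mathcal P_{l+1}$ with norm at most $4(l+1)$.

Multiplication by $z_b$ equals $\partial_b+\partial_b^*$, where $\partial_b$ is the partial derivative. In degree at most $l$, the map $f\mapsto(\partial_bf)_b$ has norm at most $\sqrt l$. By duality, the map $(f_b)_b\mapsto\sum_b\partial_b^*f_b$ has norm at most $\sqrt{l+1}$. The same holds for $z'$, with derivatives $\partial'_{b'}$. Expanding $z_bz'_{b'}$ gives four terms:
$$\sum Y_{bb'}\partial_b\partial'_{b'},\qquad\sum\partial_b^*Y_{bb'}\partial'_{b'},\qquad\sum\partial_{b'}'^{\,*}Y_{bb'}\partial_b,\qquad\sum\partial_b^*\partial_{b'}'^{\,*}Y_{bb'}.$$
Each is a composition of two of the maps just described and one of the four matrices in the definition of $[Y]_{ij}$. This proves the claim. In particular, for $f\in\mathcal P_1$,
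$$\|Y(z,z')^TY(z,z')f\|_{L^2}\le96\|f\|_{L^2}.$$

Let $H_0(z,z')$ be obtained from $Y(z,z')$ by replacing each singular value $x$ by $\min\{x,48\}$, and put $\Delta=Y(z,z')-H_0(z,z')$. Since $(x-48)_+\le x^2/192$, we get $\|\Delta f\|_{L^2}\le\frac12\|f\|_{L^2}$ for $f\in\mathcal P_1$.

Define $Y'_{bb'}=\mathbb E\,z_bz'_{b'}\Delta$. Each of the four matrices in the definition of $[Y']_{ij}$ is a compression of multiplication by $\Delta$ to a pair of subspaces of $\mathcal P_1$. For example,
$$\sum_{b,b'}\langle p_b,Y'_{bb'}q_{b'}\rangle=\mathbb E\Big\langle\sum_bz_bp_b,\ \Delta\sum_{b'}z'_{b'}q_{b'}\Big\rangle.$$
The other three are obtained by moving $z_b$ or $z'_{b'}$, or both, to the opposite side. Thus $[Y']_{ij}\le1/2$, while $\mathbb E\,z_bz'_{b'}H_0=Y_{bb'}-Y'_{bb'}$.

Repeat the construction with $2Y'$, and so on, and sum the resulting geometric series. We obtain a matrix function $H(z,z')$ with $\|H(z,z')\|\le96$ and $\mathbb E\,z_bz'_{b'}H=Y_{bb'}$. Given $(z,z')$, draw $(z_i,z_j)$ from Lemma 9 with $U=H(z,z')/96$. This is the required coupling. ∎

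**Lemma 11.** *Let $(\alpha,\beta,\gamma,\delta)$ be an ordering of the four positions. Suppose that $Y=\sum_lU_l\otimes V_l$, where $U_l$ has its row and column indices in positions $(\alpha,\beta)$, and $V_l$ has them in positions $(\gamma,\delta)$. If $\sum_lU_lU_l^T\preceq I$ and $\sum_lV_lV_l^T\preceq I$, then $\|Y\|_{\{\alpha,\delta\}}\le1$.*

**Proof of Lemma 11.** Let $P$ be a matrix in positions $(\alpha,\delta)$, and let $Q$ be a matrix in positions $(\gamma,\beta)$. Then
$$\langle Y,P\otimes Q\rangle=\sum_l\operatorname{tr}(U_l^TP\,V_l^TQ)\le\Big(\sum_l\|U_l^TP\|_{\rm HS}^2\Big)^{1/2}\Big(\sum_l\|V_l^TQ\|_{\rm HS}^2\Big)^{1/2}\le\|P\|_{\rm HS}\|Q\|_{\rm HS}.$$
∎

For an operator $\Sigma$ on $\mathbb R^m\otimes\mathbb R^m$, let $\Sigma_1$ and $\Sigma_2$ be its marginals on the first and second factor. They are obtained by tracing out the other factor. If $\Sigma$ is symmetric, then
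$$\|\Sigma\|_{\{1\}}^2=\|\Sigma\|_{\{3\}}^2=\|(\Sigma^2)_1\|,\qquad\|\Sigma\|_{\{2\}}^2=\|\Sigma\|_{\{4\}}^2=\|(\Sigma^2)_2\|. \tag{8}$$

**Proof of Theorem 3.** If $m^{-1/2}>\epsilon_0$, the conclusion follows from $r\ge1$. Otherwise, replace $\epsilon$ by $\max\{\epsilon,m^{-1/2}\}$. It therefore suffices to show that $r\ge cm/\epsilon^2$ when $m^{-1/2}\le\epsilon\le\epsilon_0$.

*Step 1: $\varphi$ is nearly bilinear.* Replace $\varphi(s,t)$ by $\frac14\sum_{a,b=\pm1}ab\,\varphi(as,bt)$. This preserves the hypothesis and makes $\varphi$ odd in $s$ and in $t$. Its Walsh expansion then has the form
$$\varphi=\ell+\eta,\qquad\ell(s,t)=L(s\otimes t),$$
where $L$ is linear and $\eta$ contains only terms of degree at least four.

Let $w=\mathbb E\|\ell\|^2$ and $w'=\mathbb E\|\eta\|^2$ under the uniform distribution. Taking $x=y$ gives $w+w'\le1+\epsilon$. Next, take $x$ uniform, and obtain $y$ by flipping each coordinate independently with probability $1/4$. Then $\mathbb EK_0(x,y)=1/4$, so $w/4+w'/16\ge1/4-\epsilon$. It follows that
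$$w'\le7\epsilon,\qquad1-6\epsilon\le w\le2.$$
The operator $G=L^TL$ is positive, has trace $w$, and has rank at most $r$.

*Step 2: testing $G$ with couplings.* Call $\Sigma$ *admissible* if $0\preceq\Sigma\preceq I$ and at least one of $\Sigma_1\preceq I$, $\Sigma_2\preceq I$ holds. Let $\kappa$ be the maximum of $\operatorname{tr}(G\Sigma)$ over admissible $\Sigma$.

Suppose that $[Y]_{ij}\le1$. Take the coupling of Lemma 10, and put $x=(z_1,z_2)$ and $y=(z_3,z_4)$. Each of $x,y$ is uniform, and
$$\mathbb E\langle\ell(x),\ell(y)\rangle=\langle G,Y\rangle/192.$$
One of the pairs $(z_1,z_3)$, $(z_2,z_4)$ does not contain $z_j$, and so consists of independent uniform vectors. Hence $\mathbb E|K_0(x,y)|\le m^{-1/2}\le\epsilon$, and $|\mathbb E\langle\varphi(x),\varphi(y)\rangle|\le2\epsilon$. Also $|\mathbb E\langle\eta(x),\eta(y)\rangle|\le7\epsilon$.

For the mixed terms, let $a(x)=\mathbb E[z_3\otimes z_4\mid x]$ and $\Sigma=\mathbb E\,a(x)a(x)^T$. Jensen's inequality gives $\Sigma\preceq I$. If $j=3$, then $z_4$ is uniform and independent of $x$. For a unit vector $u$, Bessel's inequality applied conditionally on $x$ gives
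$$\langle u,\Sigma_1u\rangle=\mathbb E\sum_b\big(\mathbb E[\langle u,z_3\rangle(z_4)_b\mid x]\big)^2\le\mathbb E\langle u,z_3\rangle^2=1.$$
If $j=4$, we get $\Sigma_2\preceq I$ in the same way. So $\Sigma$ is admissible, and
$$|\mathbb E\langle\eta(x),\ell(y)\rangle|=|\mathbb E\langle\eta(x),La(x)\rangle|\le\sqrt{7\epsilon\operatorname{tr}(G\Sigma)}\le\sqrt{7\epsilon\kappa}.$$
The other mixed term is handled symmetrically. Altogether,
$$\langle G,Y\rangle\le192\,(9\epsilon+6\sqrt{\epsilon\kappa})\qquad\text{whenever }[Y]_{ij}\le1. \tag{9}$$

*Step 3: $\kappa\le C\epsilon$.* Let $\Sigma$ attain $\kappa$, and suppose that $\Sigma_1\preceq I$. Then $\|\Sigma\|_{\{1,2\}}\le1$. Since $\Sigma^2\preceq\Sigma$, (8) gives $\|\Sigma\|_{\{1\}},\|\Sigma\|_{\{3\}}\le1$. By positivity, $\Sigma=\sum_lU_l\otimes U_l$ in positions $(1,2)$ and $(3,4)$, with $\sum_lU_lU_l^T=\Sigma_1$. Lemma 11 gives $\|\Sigma\|_{\{1,4\}}\le1$. Thus $[\Sigma]_{13}\le1$. If instead $\Sigma_2\preceq I$, then $[\Sigma]_{24}\le1$ by symmetry.

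Taking $Y=\Sigma$ in (9) gives $\kappa\le C\epsilon$. Substituting this back into (9), we obtain
$$\langle G,Y\rangle\le C\epsilon\,[Y]_{ij}\qquad\text{for all }Y,\ i\in\{1,2\},\ j\in\{3,4\}. \tag{10}$$

*Step 4: a larger class of tests.* We claim that
$$\langle G,Y\rangle\le C\epsilon\qquad\text{if }\|Y\|_{\{1,2\}}\le1\text{ and }\|Y\|_{\{i\}}\le1\text{ for }i=1,2,3,4. \tag{11}$$
Take a singular value decomposition $Y=\sum_l\beta_lU_l\otimes V_l$, with $U_l$ in positions $(1,4)$ and $V_l$ in positions $(3,2)$. Both families are orthonormal for the Hilbert–Schmidt inner product. The four conditions $\|Y\|_{\{i\}}\le1$ therefore say that each of
$$\sum_l\beta_l^2U_lU_l^T,\qquad\sum_l\beta_l^2U_l^TU_l,\qquad\sum_l\beta_l^2V_lV_l^T,\qquad\sum_l\beta_l^2V_l^TV_l$$
is at most $I$. Write $Y=Y'+Y''$, where $Y'$ collects the terms with $\beta_l>1$. Both parts inherit these four conditions.

In $Y'$ we have $\beta_l\le\beta_l^2$. So Lemma 11 applies to the matrices $\sqrt{\beta_l}U_l$ and $\sqrt{\beta_l}V_l$, and also to $\sqrt{\beta_l}U_l$ and $\sqrt{\beta_l}V_l^T$. It gives $\|Y'\|_{\{1,2\}}\le1$ and $\|Y'\|_{\{1,3\}}\le1$. Hence $[Y']_{14}\le1$.

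For the other part, $\|Y''\|_{\{1,4\}}\le1$ by construction, and $\|Y''\|_{\{1,2\}}\le2$ by the triangle inequality. Hence $[Y'']_{13}\le2$. Now (11) follows from (10).

*Step 5: the marginals of $G$ are nearly flat.* For $i=1,2$, let $\Pi_i$ be the spectral projection of $G_i$ onto the eigenvalues above $20/m$. Its rank is at most $m/10$.

Draw $(s,s')$ from Lemma 9 with $U=\Pi_1$, and let $t$ be uniform and independent of them. Put $x=(s,t)$ and $y=(s',t)$. Then
$$\mathbb EK_0(x,y)\le\tfrac1{20},\qquad\mathbb E\langle\ell(x),\ell(y)\rangle=\tfrac12\operatorname{tr}(\Pi_1G_1).$$
Both $x$ and $y$ are uniform. By Step 1, replacing $\ell$ by $\varphi$ changes the second expectation by at most $C\sqrt\epsilon$. For $\epsilon_0$ small enough, we conclude that $\operatorname{tr}(\Pi_1G_1)\le1/5$. Likewise, $\operatorname{tr}(\Pi_2G_2)\le1/5$.

Put $P=(I-\Pi_1)\otimes(I-\Pi_2)$ and $G'=PGP$. Then
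$$\operatorname{tr}G'\ge w-\tfrac25\ge\tfrac12,\qquad G'_i\preceq(I-\Pi_i)G_i(I-\Pi_i)\preceq\frac{20}mI\quad(i=1,2).$$

*Step 6: conclusion.* Let $Y=f(G')$, where $f(u)=\min\{1,\sqrt{mu/20}\}$. Then $0\preceq Y\preceq I$ and $Y^2\preceq mG'/20$. By (8), $Y$ satisfies the hypotheses of (11). Since $Y=PYP$,
$$\operatorname{tr}\big(G'f(G')\big)=\langle G,Y\rangle\le C\epsilon.$$
The operator $G'$ has rank at most $r$ and trace at least $1/2$. Its eigenvalues of size at least $1/(4r)$ therefore sum to at least $1/4$. Consequently,
$$\tfrac14\min\Big\{1,\sqrt{\frac m{80r}}\Big\}\le C\epsilon.$$
For $\epsilon_0$ small enough, this forces $r\ge cm/\epsilon^2$. ∎

### A.3 The minimax theorem

Throughout this section we assume (5), with $c_0$ small and $C_0$ large. In particular, $\Lambda\ge C_0n$.

Let $Q$ be the largest even integer not exceeding $\frac19\sqrt{\Lambda/n}$. The quantities $r(\epsilon)$ and $D(\epsilon)$ depend on $R$ and $\sigma$ only through $\Lambda$, so we may rescale to $R=Q\sqrt n$. Then
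$$[0,Q]^n\subset\Omega,\qquad\sigma\ge9\sqrt\Lambda,\qquad Q^n/2\ge\tau/\epsilon^2,\qquad d_*\le c_0^2\,\tau/\epsilon^2. \tag{12}$$
The third inequality holds for $C_0\ge36^2$, and the fourth follows from (2).

**A scalar kernel.** Let $S=\lfloor\log_3\sqrt\Lambda\rfloor$ and $m=\lfloor nS/2\rfloor$, so that $m\asymp h$. Consider the $nS$ vectors obtained by multiplying a coordinate vector of $\mathbb R^n$ by one of $1,3,\dots,3^{S-1}$. Choose $2m$ distinct ones, $\zeta_1,\dots,\zeta_m,\zeta'_1,\dots,\zeta'_m$, and define
$$g(x)=\frac1{m^2}\sum_{a,b=1}^m\cos(2\pi\langle\zeta_a,x\rangle)\cos(2\pi\langle\zeta'_b,x\rangle).$$
Its spectral measure is uniform on the points $2\pi(\pm\zeta_a\pm\zeta'_b)$, which lie in $2\pi\mathbb Z^n$.

**Lemma 12.** *There is a universal $c_1>0$ such that the following holds for $h^{-1/2}\le\delta\le c_1$. If $\Phi:[0,1]^n\to\mathbb R^r$ satisfies $|\langle\Phi(x),\Phi(y)\rangle-g(x-y)|\le\delta$ for all $x,y$, then $r\ge ch/\delta^2$.*

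**Proof of Lemma 12.** Let $x,y$ be independent and uniform on the grid $3^{-S}\{0,\dots,3^S-1\}^n$. For $s,t\in\{\pm1\}^m$, consider the Riesz product
$$P_{s,t}(x)=\prod_a\big(1+s_a\cos2\pi\langle\zeta_a,x\rangle\big)\prod_b\big(1+t_b\cos2\pi\langle\zeta'_b,x\rangle\big)\ge0 .$$
The combinations of the $\zeta_a$ and $\zeta'_b$ with coefficients in $\{0,\pm1\}$ are distinct modulo $3^S$. Hence
$$\mathbb EP_{s,t}(x)=1,\qquad\mathbb E\,P_{s,t}(x)\,e^{2\pi i\langle\pm\zeta_a\pm\zeta'_b,\,x\rangle}=s_at_b/4.$$
It follows that $\mathbb E\,P_{s,t}(x)P_{s',t'}(y)\,g(x-y)=K_0((s,t),(s',t'))/16$.

Thus $\varphi(s,t)=4\,\mathbb E\,P_{s,t}(x)\Phi(x)$ approximates $K_0$ to within $16\delta$. Theorem 3 gives $r\ge c\min\{m/\delta^2,m^2\}$. This is at least $ch/\delta^2$, since $m\asymp h$ and $\delta^{-2}\le h$. ∎

**A set of modulations.** Let $\Theta$ consist of the $Q^n$ vectors in $(-\pi,\pi)^n$ whose coordinates are odd multiples of $\pi/Q$. Let $\Theta_+$ be the half of $\Theta$ with positive first coordinate. Give $\mathcal X=\{0,\dots,Q-1\}^n$ the uniform probability measure. The functions $e^{i\langle\theta,\cdot\rangle}$, $\theta\in\Theta$, form an orthonormal basis of $L^2(\mathcal X)$.

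The kernels constructed below have frequencies of norm at most $\pi\sqrt n+4\pi3^{S-1}\le9\sqrt\Lambda\le\sigma$. They therefore satisfy the moment condition in (1).

**Proof of Theorem 5.**

*Step 1: upper bounds.* Put $D_*=(\tau+h\operatorname{tr}A^2)/\epsilon^2$. By (5), $1\le D_*\le(1+h)e^{h/2}\le e^{2h}$. Take $D=\lceil aD_*\rceil$ with $a\ge1$. Then $p=h+\log D\le(3+\log2a)h$. By (2),
$$\frac{h\operatorname{tr}A}{D_*}\le\frac{2\epsilon^2}{\lambda_*}\le\epsilon.$$
So the bound in Theorem 1 is at most $\epsilon$ when $a$ is a large universal constant.

For $r(\epsilon)$, apply Theorem 2 with $p=h$ and $r=\lceil a(\tau+h\|A\|^2)/\epsilon^2\rceil$. The two terms in parentheses are at most $\epsilon/\sqrt a$ and $\epsilon^2/(a\|A\|)\le\epsilon/a$, respectively.

For the lower bounds it suffices to treat each summand separately, since $D(\epsilon)$ and $r(\epsilon)$ are suprema over kernels. Put $A'=\sum_{i>d_*}\lambda_ie_ie_i^*$.

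*Step 2: the term $\tau/\epsilon^2$.* Choose a power of two $N$ with $\tau/(64\epsilon^2)\le N<\tau/(32\epsilon^2)$. By (12), $d_*\le N\le|\Theta_+|$. Take distinct $\theta_1,\dots,\theta_N\in\Theta_+$ and an $N\times N$ Hadamard matrix $H$. Set
$$v_l=\sum_{i\le d_*}\sqrt{\lambda_i}\,H_{li}\,e_i,\qquad k(x)=\frac1N\sum_{l=1}^N\cos\langle\theta_l,x\rangle\,v_lv_l^*+A'.$$
The columns of $H$ are orthogonal, so $k(0)=A$.

For $i,j\le d_*$, the integral operator on $L^2(\mathcal X)$ with kernel $\langle e_i,k(x-y)e_j\rangle$ has $2N$ singular values equal to $\sqrt{\lambda_i\lambda_j}/(2N)$. The corresponding entry of an approximate kernel has rank at most $r$ for a general feature map, and at most $2D$ for (3). Suppose that $r\le N$, respectively $2D\le N$. By the Eckart–Young theorem, the mean square error of this entry over $\mathcal X\times\mathcal X$ is at least $\lambda_i\lambda_j/(4N)$.

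For the Hilbert–Schmidt norm, sum over $i,j\le d_*$. For the operator norm, sum over $i\le d_*$ with $j=1$. In both cases we get $\epsilon^2\ge\tau/(16N)>2\epsilon^2$, a contradiction. Hence both $r(\epsilon)$ and $2D(\epsilon)$ exceed $N$.

*Step 3: the term $h\|A\|^2/\epsilon^2$.* Take $k=gA$. If $\Phi$ has accuracy $\epsilon$, then $x\mapsto\Phi(x)e_1/\sqrt{\lambda_1}$ approximates $g$ with accuracy $\epsilon/\lambda_1\in[h^{-1/2},c_0]$. Lemma 12 gives $r(\epsilon)\ge ch\|A\|^2/\epsilon^2$.

*Step 4: the term $h\operatorname{tr}A^2/\epsilon^2$.* Take distinct $\theta_1,\dots,\theta_{d_*}\in\Theta_+$, and set
$$k(x)=\sum_{j\le d_*}\lambda_j\cos\langle\theta_j,x\rangle\,g(x)\,e_je_j^*+A'. \tag{13}$$
Suppose that (3) has accuracy $\epsilon$. We show that each output coordinate needs its own frequencies.

Let $\nu_j$ be the probability measure with Fourier transform $\cos\langle\theta_j,x\rangle\, g(x)$. It is the average of the two translates of the spectral measure of $g$ by $\pm\theta_j$. Let $\hat\nu_j$ place mass $\langle e_j,W_le_j\rangle/(2\lambda_j)$ at each of $\pm\omega_l$, for every $l$. The Fourier transforms of $\nu_j$ and $\hat\nu_j$ differ by at most $\delta_j=\epsilon/\lambda_j$ on $[-Q,Q]^n$.

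Consider the Fejér kernel $F(\omega)=\mathbb E_{a,a'\in\mathcal X}\,e^{i\langle\omega,a-a'\rangle}\ge0$. It is $2\pi\mathbb Z^n$-periodic, and $F(0)=1$. Orthonormality and Parseval's identity give
$$F(\theta-\theta')=0\quad\text{for distinct }\theta,\theta'\in\Theta,\qquad\sum_{\theta\in\Theta}F(\omega-\theta)=1.$$
If $x\in[-1,1]^n$, then $x+a-a'\in[-Q,Q]^n$. Averaging over $a,a'$, we obtain for every $\theta\in\Theta$
$$\Big|\int e^{i\langle\omega-\theta,x\rangle}F(\omega-\theta)\,d(\hat\nu_j-\nu_j)(\omega)\Big|\le\delta_j. \tag{14}$$
For $\theta=\theta_j$, the integral against $\nu_j$ equals $g(x)/2$.

Put $\chi_j(\omega)=F(\omega-\theta_j)+F(\omega+\theta_j)$. Then $\sum_j\chi_j\le1$, and $\chi_j=1$ on the support of $\nu_j$. The total masses of $\hat\nu_j$ and $\nu_j$ differ by at most $\delta_j$. Together with (14) at $x=0$, this gives $\int(1-\chi_j)\,d\hat\nu_j\le3\delta_j$. Hence $\hat\nu_j\{\chi_j\le1/2\}\le6\delta_j$.

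Let $E_j$ be the set of those points $\pm\omega_l$ at which $\chi_j>1/2$. The sets $E_j$ are pairwise disjoint. By (14) and the last estimate, the function
$$2\sum_{\omega\in E_j}\hat\nu_j(\{\omega\})\,F(\omega-\theta_j)\cos\langle\omega-\theta_j,x\rangle$$
is within $14\delta_j$ of $g$ on $[-1,1]^n$. Its coefficients are nonnegative, so it has a feature map of dimension $2|E_j|$. Since $h^{-1/2}\le14\delta_j\le14c_0$, Lemma 12 gives
$$|E_j|\ge ch\lambda_j^2/\epsilon^2. \tag{15}$$
Summing over $j\le d_*$ and using (2), we conclude that $2D\ge\sum_j|E_j|\ge ch\operatorname{tr}A^2/\epsilon^2$. ∎

**Proof of Proposition 6.** Take the kernel (13). Its trace measure is supported on the origin and the sets $\pm\theta_j+2\pi\mathbb Z^n$, $j\le d_*$. The function $\chi_1$ vanishes on those with $j\ge2$.

Let $N_1$ be the number of sampled frequencies in $\pm\theta_1+2\pi\mathbb Z^n$. Then $|E_1|\le1+2N_1$ and $\mathbb EN_1=D\lambda_1/\operatorname{tr}A$. For $c_0$ small, the right side of (15) is at least $2$. So accuracy $\epsilon$ requires $N_1\ge ch\lambda_1^2/\epsilon^2$, whatever the weights. If this event has probability at least $1/2$, Markov's inequality gives $D\ge ch\lambda_1\operatorname{tr}A/\epsilon^2$. ∎
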